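# Zero-Shot Classification Is Faster than PMI Estimation: Minimax Rates and a Sharp Batch-Size Threshold for Normalized InfoNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for zero-shot accuracy are usually obtained by bounding the squared error with which contrastive pretraining recovers the pointwise mutual information (PMI), and then taking a square root. We show that normalized embeddings avoid this loss. For encoders that pool trainable unit vectors over fixed local features, every local minimizer of the InfoNCE loss solves all caption-defined binary tasks at once, with error of order $1/p+\sqrt{D/n}$ plus an approximation term. Here $p$ is the embedding dimension, $D$ the number of features, and $n$ the number of pairs. For Hölder-smooth PMI this gives the rate $n^{-\alpha/(2\alpha+\max\{d_X,d_Y\})}$, which we prove to be minimax optimal. PMI estimation itself is governed by $d_X+d_Y$. When $d_X\ge d_Y$, one pretrained model therefore attains, on every task, the minimax rate of supervised learning from $n$ labeled images. The general bound requires batch size at least $4e^{2B}$, where $B$ bounds the factorization norm of PMI. This threshold is sharp up to a constant factor: below it, even global minimizers can have error close to $p^{-1/2}$.

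## 1 Introduction

Contrastive models such as CLIP (Radford et al., 2021) are trained once, by minimizing the InfoNCE loss (Oord et al., 2018) on image-text pairs, and are then applied to classification tasks that were unknown during training. A basic statistical question is what this generality costs. How does a single pretrained model compare with a supervised learner that knows the task and sees the same number of labeled images?

The population minimizer of InfoNCE is the PMI function, so a natural approach is to prove that PMI is learned and to deduce downstream bounds. Anonymous (2026) carry out this program with optimal rates for PMI. For $\alpha$-Hölder PMI on a domain of dimension $d_X+d_Y$, their results give zero-shot error of order $n^{-\alpha/(2\alpha+d_X+d_Y)}$, up to logarithms, for every batch size. The supervised rate is $n^{-\alpha/(2\alpha+d_X)}$ (Yang, 1999). Their minimax lower bound shows that no better estimate of PMI can close this gap.

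We show that the gap is closed by a different mechanism. A model with unit-norm embeddings can always move a small part of its norm to a new direction. At a local minimizer, the gradient of the loss is therefore nearly orthogonal to every product of a bounded image feature and a bounded text feature. Zero-shot tasks test exactly such products. To turn this property of the gradient into a property of the score, we invert the Hessian of InfoNCE in the Banach algebra generated by normalized scores. The batch size determines whether this inverse is bounded.

We prove three main results.

- **An oracle inequality for all tasks.** Every local minimizer satisfies a cut-norm bound of the same order as the bound on its *squared* PMI error. The bound accounts for optimization, embedding dimension and sampling, and it allows reshuffled batches.
- **The minimax rate of zero-shot classification.** For Hölder-smooth PMI, the dimension in the rate is $\max\{d_X,d_Y\}$. InfoNCE attains this rate without logarithmic factors, and no procedure improves on it.
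- **A batch-size threshold.** At batch size of order $e^{2B}$, the worst-case dependence of the zero-shot error on the embedding dimension changes from nearly $p^{-1/2}$ to $p^{-1}$. The PMI error has no such transition.

## 2 Related work

**Downstream theory of contrastive learning.** Most analyses control a downstream risk by a pretraining risk (Saunshi et al., 2019; Uesaka et al., 2025; Oko et al., 2025; Lin & Mei, 2025). Mehta & Harchaoui (2025) pose the comparison with supervised learning, and bound the estimation error through kernel estimates of the whole conditional mean operator or density ratio. Li et al. (2026) relate the embedding dimension to the spectral tail of PMI and obtain faster calibration for retrieval under a low-noise condition. The closest work is Anonymous (2026). We use their formulation of the problem, their calculation of the finite-batch curvature, and their use of self-concordance (Bach, 2010). Our improvement needs no low-noise condition. The benefit of additional negatives for asymptotic efficiency is classical (Ma & Collins, 2018), whereas the threshold found here changes an exponent.

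**Factorization norms and weak error criteria.** Grothendieck's inequality was used to control max-norm classes by Srebro & Shraibman (2005). Cai & Zhou (2013) show that max-norm constrained likelihood estimation has optimal squared Frobenius error of order $\sqrt{D/n}$. The cut norm comes from Frieze & Kannan (1999), and Klopp & Verzelen (2019) show that the raw adjacency matrix of a random graph is an optimal estimator in this norm. Our concern is whether a low-rank, nonlinear fit retains that accuracy. This is a form of the plug-in property of Bickel & Ritov (2003). The principle that loss minimization forces approximate moment matching appears in Dudík et al. (2007) and Błasiok et al. (2024).

**Local minima and inversion in Banach algebras.** Our treatment of local minimizers adapts the random perturbation of Mei et al. (2017) from linear objectives to InfoNCE. The small-batch example is inspired by the failure of norm-controlled inversion in Fourier algebras (Helson et al., 1959; Nikolski, 1999).

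## 3 Problem setup

### 3.1 InfoNCE loss and normalized encoders

Let $P$ be the law of an image-text pair $(X,Y)$ on $\mathcal X\times\mathcal Y$, and put $Q=P_X\otimes P_Y$. We write $Qh=\int h\,dQ$ and $\langle h,w\rangle_Q=Q(hw)$. For a score $s$ and a batch of $K\ge2$ independent pairs, define

$$\pi_i^s(j)=\frac{e^{s(X_i,Y_j)}}{\sum_l e^{s(X_i,Y_l)}},\qquad \bar\pi_j^s(i)=\frac{e^{s(X_i,Y_j)}}{\sum_l e^{s(X_l,Y_j)}},\qquad \ell_K(s)=-\frac1{2K}\sum_{i=1}^K\{\log\pi_i^s(i)+\log\bar\pi_i^s(i)\}.$$

The population loss is $L_K=\mathbb E\ell_K$. Given $n=NK$ independent pairs, $\widehat L_K$ is the average of $\ell_K$ over a partition into $N$ batches. We also allow a further average over any number of partitions chosen independently of the data, which represents reshuffling.

Let $\phi=(\phi_a)_{a\le D_X}$ and $\bar\phi=(\bar\phi_b)_{b\le D_Y}$ be feature maps from $\mathcal X$ and $\mathcal Y$ into probability simplices. The trainable parameters are unit vectors $F_a,G_b\in\mathbb R^p$, with $p\ge 2$. At a fixed temperature $\tau>0$,

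$$f(x)=\sum_a\phi_a(x)F_a,\qquad g(y)=\sum_b\bar\phi_b(y)G_b,\qquad s(x,y)=\langle f(x),g(y)\rangle/\tau. \tag{1}$$

With one-hot features, this is the cosine-similarity model on tokens. A *local minimizer* $\widehat s$ is the score at any local minimum of $\widehat L_K$ over these unit vectors.

**Assumption 3.1 (Local and stable features).** *There is a finite partition of $\mathcal X$ into cells such that $V_X=\operatorname{span}\{\phi_a\}$ is closed under multiplication by cell indicators. The orthogonal projection of $L^2(P_X)$ onto $V_X$ has the form*

$$\Pi_Xu=\sum_a\Big(\int u\,\phi_a^\dagger\,dP_X\Big)\phi_a,\qquad \|\phi_a^\dagger\|_{L^1(P_X)}\le\Lambda.$$

*The same holds for $\mathcal Y$ and $V_Y=\operatorname{span}\{\bar\phi_b\}$.*

One-hot features satisfy this with $\Lambda=1$ for all marginals. Piecewise polynomial features are treated in Section 4.2. We write $V=V_X\otimes V_Y$ and $\Pi=\Pi_X\otimes\Pi_Y$.

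### 3.2 Pointwise mutual information and the cut norm

The PMI is $s^\star=\log r^\star$, where $r^\star=dP/dQ$. It minimizes $L_K$, uniquely up to a constant (Anonymous, 2026, Proposition 3.1). For $\Delta=s-s^\star$ we consider two errors:

$$\mathrm{Err}_Q(s)=\mathrm{Var}_Q(\Delta),\qquad \mathrm{Cut}(s)=\|\Delta-Q\Delta\|_\square,\qquad\text{where } \|h\|_\square=\sup_{|u|,|v|\le1}\int h(x,y)u(x)v(y)\,dQ.$$

Cauchy–Schwarz gives $\mathrm{Cut}(s)\le\mathrm{Err}_Q(s)^{1/2}$.

For a matrix $\Theta$, let $\gamma_2(\Theta)$ be the minimum of $\max_a\|F_a\|\max_b\|G_b\|$ over factorizations $\Theta_{ab}=\langle F_a,G_b\rangle$ in any dimension. The *factorization norm* of a bounded function $h$ is

$$\gamma(h)=\sup\gamma_2\Big(\big(\textstyle\int h(x,y)u_a(x)v_b(y)\,dQ\big)_{a,b}\Big),$$

where the supremum runs over finite families in the unit balls of $L^1(P_X)$ and $L^1(P_Y)$.

**Assumption 3.2 (Representable PMI).** *For some $B>0$, $\gamma(s^\star)\le B$.*

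This holds whenever $s^\star=B\langle f^\star,g^\star\rangle$ for maps into the unit ball of a Hilbert space, whose dimension may be infinite. It also holds for Hölder PMI with $\alpha>\min\{d_X,d_Y\}/2$ (Lemma C.1). Some such condition is unavoidable. By Lemma A.1(i), any limit in $\mathrm{Err}_Q$ of normalized scores at a fixed temperature has finite factorization norm.

## 4 Finite-sample guarantees in cut norm

### 4.1 An oracle inequality for local minimizers

Let $\omega$ be the largest oscillation of $s^\star$ on a product of two cells. Fix any integer $\ell\ge1$ and set

$$\epsilon_{\rm app}=\inf_{s\in V}\|s-s^\star\|_\infty+\omega^\ell .$$

For finite spaces with one feature per point, $\epsilon_{\rm app}=0$.

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold, that $1/\tau>\Lambda^2B$, and that $K\ge4e^{2B}$. For every $\eta\in(0,1)$, with probability at least $1-\eta$, every local minimizer satisfies*

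$$\mathrm{Cut}(\widehat s)+\mathrm{Err}_Q(\widehat s)\le C\left\{\epsilon_{\rm app}+\frac1p+\sqrt{\frac{D_X+D_Y+\log(1/\eta)}n}\right\}. \tag{2}$$

*The constant $C$ depends only on $B,\tau,\Lambda,\ell$. The bound on $\mathrm{Err}_Q(\widehat s)$ holds for every $K\ge2$.*

Appendix B contains the proof. For one-hot features, the temperature condition is simply $1/\tau>B$. The features may also be selected, using the same data, from a finite family $\Phi$ satisfying Assumption 3.1. A union bound then adds $\log|\Phi|$ to $D_X+D_Y$.

### 4.2 Rates for Hölder-smooth PMI

Let $\mathcal X=[0,1]^{d_X}$, $\mathcal Y=[0,1]^{d_Y}$ and $d=\max\{d_X,d_Y\}$. We use the usual Hölder norm $\|\cdot\|_{C^\alpha}$, with derivatives up to order $\lceil\alpha\rceil-1$. Divide each domain into cubes of side $1/q$. As features, take the tensor-product Bernstein polynomials of degree $\lceil\alpha\rceil-1$ on each cube, extended by zero.

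**Theorem 4.2.** *Let $\|s^\star\|_{C^\alpha}\le M$. If $\alpha>1$, assume that both marginals have densities in $[1/c_0,c_0]$; otherwise the marginals are arbitrary. Suppose that either*

*(a) $\alpha>\min\{d_X,d_Y\}/2$ and $K\ge2$, or*

*(b) $\alpha>0$, Assumption 3.2 holds, and $K\ge4e^{2B}$.*

*Fix a sufficiently small $\tau$, and take $q=\lceil n^{1/(2\alpha+d)}\rceil$ and any $p\ge\max\{2,n^{\alpha/(2\alpha+d)}\}$. With probability at least $1-\eta$, every local minimizer satisfies*

$$\mathrm{Cut}(\widehat s)\le C\,n^{-\frac{\alpha}{2\alpha+\max\{d_X,d_Y\}}}+C\sqrt{\frac{\log(1/\eta)}n}.$$

*The admissible range of $\tau$ depends only on $\alpha,d_X,d_Y,M,c_0$ and, in case (b), on $B$. The constant $C$ depends only on these quantities and $\tau$.*

See Appendix C.1 for the proof. Under (a), nothing beyond smoothness is required of the PMI.

### 4.3 Comparison with related work: loss values versus gradients

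A bound on the excess loss controls $\mathrm{Err}_Q$, and reaches the cut norm only through a square root. In case (a), this route cannot give a rate faster than $n^{-\alpha/(2\alpha+d_X+d_Y)}$, by Theorem 4.6 of Anonymous (2026). When $d_X=d_Y=d$, it requires about $\epsilon^{-2-2d/\alpha}$ pairs for error $\epsilon$, while Theorem 4.2 requires $\epsilon^{-2-d/\alpha}$.

Our proof works with the gradient. Let $\zeta$ denote the expression in braces in (2). The unused norm $1/\tau-\Lambda^2B$ makes the gradient at $\widehat s$ of size $O(\zeta)$ against all functions in $V$ of bounded factorization norm. Linearizing this gradient at $s^\star$ costs only the *squared* error, which is also $O(\zeta)$. It remains to solve an equation of the form $T\psi=u\otimes v-\mathrm{const}$ with $\gamma(\psi)=O(1)$, where $T$ is the population Hessian. This is the only step that uses the condition on the batch size.

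## 5 Implications for zero-shot classification

### 5.1 One model for all tasks

A *caption-defined task* with $m$ classes is a measurable map $t=(t_1,\dots,t_m)$ from $\mathcal Y$ into the probability simplex. Given $(X,Y)$, its label $\mathsf C$ is drawn from $t(Y)$. An example is whether the caption mentions a dog. No regularity of $t$ is assumed, and $X$ and $Y$ may remain dependent given the label.

Let the prompt distribution $\nu_c$ be the law of $Y$ given $\mathsf C=c$. The softmax zero-shot prediction is the probability vector

$$\mathrm{pr}_c(x;s)\ \propto\ \mathbb P(\mathsf C=c)\int e^{s(x,y)}\nu_c(dy).$$

At $s=s^\star$ it equals $\mathbb P(\mathsf C=c\mid X=x)$. We also consider the linear rule of Anonymous (2026), with logits $z_c(x;s)=b_c+\int s(x,y)\nu_c(dy)$ for arbitrary biases $b_c$ and prompt distributions $\nu_c\ll P_Y$.

**Proposition 5.1.** *Let $s$ have the form (1), and suppose that Assumption 3.2 holds.*

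*(a) For every caption-defined task, with $C$ depending only on $B$ and $\tau$,*

$$\mathbb E\|\mathrm{pr}(X;s)-\mathbb P(\mathsf C=\cdot\mid X)\|_1\le C\sqrt m\,\mathrm{Cut}(s).$$

*(b) For all biases and prompts, with $\widetilde C_\infty=\|\sum_c(d\nu_c/dP_Y)^2\|_\infty$,*

$$\mathbb E\|\operatorname{softmax}z(X;s)-\operatorname{softmax}z(X;s^\star)\|_1\le2\,\widetilde C_\infty^{1/2}\,\mathrm{Cut}(s).$$

Appendix D.1 proves both statements. The excess misclassification risk of an argmax rule is at most the expected $\ell_1$ error of its class probabilities. Hence (a) bounds this excess risk, and so does (b) when the logits of $s^\star$ are correct.

The event in Theorem 4.1 does not depend on the task. The bounds therefore hold even for tasks chosen after inspecting the trained model. We write $\mathrm{ZS}(s)$ for the supremum of the left side of (a) over all binary tasks.

### 5.2 Minimax optimality

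Let $\mathcal P$ consist of the laws with uniform marginals, $\|s^\star\|_{C^\alpha}\le M$ and $\gamma(s^\star)\le B$. Write $\mathcal R_{P,t}(\widehat c)$ for the excess misclassification risk of a classifier $\widehat c$ on a binary task $t$.

**Theorem 5.2.** *Fix $\alpha,M,B>0$ and $d_X,d_Y\ge1$. There is $c>0$ such that, for every $n$ and every procedure that maps $n$ pairs to a family of classifiers $(\widehat c_t)_t$,*

$$\sup_{P\in\mathcal P}\mathbb E\sup_t\mathcal R_{P,t}(\widehat c_t)\ge c\,n^{-\frac\alpha{2\alpha+\max\{d_X,d_Y\}}}.$$

*Moreover, there is one fixed task on which every procedure has worst-case expected excess risk at least $c\,n^{-\alpha/(2\alpha+d_X)}$, even if it knows the task and also observes the labels of all $n$ images.*

The proof is in Appendix C.2. Together with Theorem 4.2 and Proposition 5.1, this identifies the minimax rate. When $d_X\ge d_Y$, neither advance knowledge of the task nor access to labels improves it.

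### 5.3 Embedding dimension and a sharp batch-size threshold

Consider finite spaces with one feature per point, so that $f$ and $g$ are arbitrary maps into the unit sphere of $\mathbb R^p$. Let $n\to\infty$. Theorem 4.1 gives $\mathrm{ZS}(\widehat s)=O(1/p)$ when $K\ge4e^{2B}$, and $\mathrm{ZS}(\widehat s)=O(p^{-1/2})$ for every $K$. The next result shows that both exponents, and the order of the threshold between them, are optimal.

**Theorem 5.3.** *Let $1/\tau>B>0$.*

*(a) For every $p\ge2$, there is a law on a finite space with $\gamma(s^\star)\le B$ for which every score (1) satisfies $\mathrm{Err}_Q(s)\ge c/p$ and $\mathrm{ZS}(s)\ge c/p$. Here $c>0$ depends only on $B$ and $\tau$.*

*(b) For every $\theta\in(1/2,1)$, there is $c_\theta>0$, depending only on $\theta$, with the following property. If $2\le K\le c_\theta e^{2B}$, then for infinitely many $p$ there is a law on a finite space with $\gamma(s^\star)\le B$ for which every global minimizer $s$ of $L_K$ over the model (1) satisfies*

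$$\mathrm{ZS}(s)\ge p^{-\theta}.$$

*The same inequality holds for all global minimizers of $\widehat L_K$ with probability tending to one as $n\to\infty$.*

Appendices D.2 and D.3 give the proofs. In the example for (b), the population minimizer omits a binary attribute of strength at least $p^{-\theta}$ and performs at chance on it. Neither more data nor reshuffling repairs this omission. A batch of size $4e^{2B}$ reduces the error to $O(1/p)$ with the same encoders.

## 6 Discussion

Normalized InfoNCE can predict every caption-defined label at a faster rate than any method can estimate PMI. The PMI error thus misses both the optimal downstream rate and an effect of the batch size.

The results have several limits. The encoders are linear in fixed or finitely selected features, and we do not analyze deep networks trained end to end. The constants can be exponential in $B$ and $1/\tau$. The bounds concern misclassification and $\ell_1$ probability error, and we claim no corresponding improvement for cross-entropy. Finally, the small-batch obstruction is proved for the dependence on $p$. Whether it also changes the exponent of $n$ when $p$ is unrestricted remains open.

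## A Properties of the population InfoNCE loss

In the proofs, $c$ and $C$ are positive constants that may change between occurrences. Supremum norms are essential suprema under $Q$. Since $P\ll Q$, such bounds hold almost surely at all sample pairs.

### A.1 The factorization norm

We use Grothendieck's inequality in the following form (Pisier, 2012): every real matrix with $\gamma_2(\Theta)\le1$ belongs to twice the convex hull of the rank-one sign matrices.

**Lemma A.1.** *(i) The functional $\gamma$ is homogeneous, satisfies the triangle inequality for sums and integrals, and is lower semicontinuous under bounded almost-everywhere convergence. Also, $\gamma(\langle f,g\rangle)\le\sup\|f\|\sup\|g\|$.*

*(ii) $\|h\|_\infty\le\gamma(h)$ and $\gamma(hw)\le\gamma(h)\gamma(w)$.*

*(iii) $|Q(hw)|\le\|hw\|_\square\le2\gamma(w)\|h\|_\square$.*

*Proof.* By definition, $\gamma$ is a supremum of seminorms, each of which depends on finitely many integrals of $h$. This gives the first sentence of (i). For the second, use the vectors $\int fu_a\,dP_X$ and $\int gv_b\,dP_Y$.

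Both $h$ and $w$ are measurable with respect to a $\sigma$-field generated by countably many rectangles. By martingale convergence, they are bounded almost-everywhere limits of their averages $h_j,w_j$ over products of finite partitions. The matrix of values of $h_j$ has $\gamma_2$ norm at most $\gamma(h)$, and likewise for $w_j$.

For matrices, (ii) follows from Cauchy–Schwarz and from taking tensor products of factorizations. By Grothendieck's inequality, $w_j$ is $2\gamma(w)$ times a convex combination of products of sign functions. Multiplication by such a product preserves the cut norm, which gives (iii) for $w_j$. Now pass to the limit. □

Parts (i) and (ii) allow power series to be bounded term by term. In particular, $\gamma(e^{\pm s^\star})\le e^B$. We fix a version of $s^\star$ bounded everywhere by $B$.

For a matrix $\Theta$, write $s_\Theta=\sum_{a,b}\Theta_{ab}\,\phi_a\otimes\bar\phi_b$. Then $\gamma(s_\Theta)\le\gamma_2(\Theta)$. Assumption 3.1 gives $\Pi h=s_{\Theta(h)}$ with $\Theta(h)_{ab}=Q(h\,\phi_a^\dagger\otimes\bar\phi_b^\dagger)$, so

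$$\gamma(\Pi h)\le\gamma_2(\Theta(h))\le\Lambda^2\gamma(h),\qquad\|\Pi h\|_\infty\le\Lambda^2\|h\|_\infty. \tag{3}$$

### A.2 The Hessian as an operator

For any function $r$ with values in $[e^{-B},e^B]$, define

$$k(x,y,y')=(K-1)\,\mathbb E\frac{r(x,y)r(x,y')}{r(x,y)+r(x,y')+\sum_{l=3}^Kr(x,Y_l)},$$

where the $Y_l$ are independent with law $P_Y$. Define $\bar k(x,y,x')$ by exchanging the modalities. Put

$$J\psi(x,y)=\frac12\int k(x,y,y')\psi(x,y')P_Y(dy')+\frac12\int\bar k(x,y,x')\psi(x',y)P_X(dx'),$$

and set $A=J1$ and $T\psi=A\psi-J\psi$. The functions $k,\bar k,A$ take values in $[e^{-3B}/2,e^{3B}]$. The operators $J$ and $T$ are self-adjoint on $L^2(Q)$, and $T1=0$. Unless stated otherwise, $r=r^\star$.

**Lemma A.2.** *The Hessian $H(h,\psi)=D^2L_K(s^\star)[h,\psi]$ equals $\langle h,T\psi\rangle_Q$. Moreover, $H(h,h)\ge\frac14e^{-3B}\mathrm{Var}_Q(h)$.*

*Proof.* We polarize the calculation in Proposition A.7 of Anonymous (2026). The Hessian of one row loss is the softmax covariance of $h$ and $\psi$ along that row. Write $r_l=r(x,y_l)$ and $S=\sum_lr_l$, and define $h_l,\psi_l$ similarly.

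The first row has density $r_1$ with respect to $P_X\otimes P_Y^{\otimes K}$. Since the covariance is symmetric in the candidates, this density may be replaced by $S/K$. With expectations under the product law, the expected covariance is therefore

$$\frac1K\mathbb E\sum_{j<l}\frac{r_jr_l(h_j-h_l)(\psi_j-\psi_l)}S=\frac12\mathbb E\big[k\,(h_1-h_2)(\psi_1-\psi_2)\big]=\mathbb E\big[k\,h_1(\psi_1-\psi_2)\big].$$

Averaging with the column expression proves the identity. The lower bounds on $k$ and $\bar k$ give

$$H(h,h)\ge\tfrac14e^{-3B}\{\mathbb E_X\mathrm{Var}_{P_Y}h+\mathbb E_Y\mathrm{Var}_{P_X}h\}.$$

The expression in braces is at least $\mathrm{Var}_Q(h)$ by the Efron–Stein inequality. □

### A.3 Inverting the Hessian

Define

$$\Gamma=\max\Big\{\gamma(1/A),\ \sup_{y'}\gamma(k(\cdot,\cdot,y')),\ \sup_{x'}\gamma(\bar k(\cdot,\cdot,x'))\Big\}.$$

**Lemma A.3.** *Under Assumption 3.2, if $K\ge4e^{2B}$, then $\Gamma\le2e^{3B}$.*

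*Proof.* Fix $y_2,\dots,y_K$ and let $S(x)=\sum_{l\ge2}r(x,y_l)\ge(K-1)e^{-B}$. Since $S$ depends only on $x$,

$$\gamma(r/S)\le\frac{e^{2B}}{K-1}\le\frac13 .$$

A geometric series then gives

$$\gamma\Big(\frac r{r+S}\Big)\le\frac{3e^{2B}}{2(K-1)}\le\frac12.$$

Multiply by $(K-1)r(x,y_2)$ and average over $y_3,\dots,y_K$. This shows that $\gamma(k(\cdot,\cdot,y_2))\le\frac32e^{3B}$. By symmetry among the negatives,

$$\int k(\cdot,\cdot,y')P_Y(dy')=r\,\mathbb E\frac S{r+S}=r\Big(1-\mathbb E\frac r{r+S}\Big).$$

The same statements hold for columns. Hence $A=r(1-w)$ with $\gamma(w)\le1/2$, and so $\gamma(1/A)\le2e^B$. □

**Lemma A.4.** *There is a linear map $T^{-1}$ on bounded functions with $Qh=0$ such that $TT^{-1}h=h$ and*

$$\|T^{-1}h\|_\infty\le C\|h\|_\infty,\qquad\gamma(T^{-1}h)\le C\gamma(h).$$

*Also, $\gamma(T\psi)\le C\gamma(\psi)$ for all $\psi$. The constant depends only on $B$ and $\Gamma$.*

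*Proof.* The Markov operator $\mathsf P\psi=J\psi/A$ preserves the measure $A\,dQ$. A row step followed by a column step shows that $\mathsf P^2\psi\ge c\,Q\psi$ for $\psi\ge0$. Thus $\mathsf P^2$ contracts oscillations by the factor $1-c$.

The function $h/A$ has mean zero under $A\,dQ$, as do all its iterates. Their supremum norms are therefore bounded by their oscillations. Hence $\psi=\sum_{j\ge0}\mathsf P^j(h/A)$ converges, with $\|\psi\|_\infty\le C\|h\|_\infty$ and $T\psi=A(I-\mathsf P)\psi=h$.

For fixed $y'$, the function $\psi(x,y')$ depends only on $x$, and similarly for columns. Lemma A.1 therefore gives $\gamma(J\psi)\le\Gamma\|\psi\|_\infty$ for every bounded $\psi$, and in particular $\gamma(A)\le\Gamma$. The remaining claims follow from $\psi=(h+J\psi)/A$ and $T\psi=A\psi-J\psi$. □

The solution need not lie in $V$. The next lemma corrects this by finitely many projection steps.

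**Lemma A.5.** *Let $h\in V$ with $Qh=0$. There is $\psi\in V$ such that*

$$\gamma(\psi)\le C\gamma(h),\qquad\|h-\Pi T\psi\|_\infty\le C\omega^\ell\|h\|_\infty,$$

*where $C$ depends only on $B,\Gamma,\Lambda,\ell$.*

*Proof.* Let $s^\flat$ be the average of $s^\star$ on products of cells, and construct $T^\flat$ from $r=e^{s^\flat}$. Its kernels are constant on cells, so it maps $V$ into $V$ by Assumption 3.1. As it is self-adjoint, $\Pi T^\flat(I-\Pi)=0$. The kernels of $T$ and $T^\flat$ differ by a factor between $e^{-3\omega}$ and $e^{3\omega}$. Hence $\|(T-T^\flat)w\|_\infty\le C\omega\|w\|_\infty$.

On the mean-zero functions in $V$, define

$$Uh=h-\Pi T\Pi T^{-1}h=\Pi(T-T^\flat)(I-\Pi)T^{-1}h.$$

Since $1\in V$ and $T1=0$, the function $Uh$ is again in $V$ and has mean zero. By (3) and Lemma A.4, the first expression gives $\gamma(Uh)\le C\gamma(h)$, and the second gives $\|Uh\|_\infty\le C\omega\|h\|_\infty$. Take $\psi=\sum_{j=0}^{\ell-1}\Pi T^{-1}U^jh$. The sum telescopes to give $h-\Pi T\psi=U^\ell h$. □

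## B Concentration and the oracle inequality

The derivative $D\widehat L_K(s)[h]$ is an average, over rows and columns, of the softmax mean of $h$ minus its value at the positive pair. In particular, $|D\widehat L_K(s)[h]|\le2\|h\|_\infty$. The second derivative is the corresponding average of softmax covariances. Write $\widehat G(h)=D\widehat L_K(s^\star)[h]$ and $\widehat H=D^2\widehat L_K(s^\star)$.

### B.1 Expansion and concentration at the PMI

**Lemma B.1.** *If $s=s^\star+\Delta$ with $\|\Delta\|_\infty\le M_1$, then*

$$D\widehat L_K(s)[\Delta]\ge\widehat G(\Delta)+e^{-2M_1}\widehat H(\Delta,\Delta), \tag{4}$$

$$|D\widehat L_K(s)[\psi]-\widehat G(\psi)-\widehat H(\Delta,\psi)|\le e^{2M_1}\|\psi\|_\infty\widehat H(\Delta,\Delta). \tag{5}$$

*Also, $D^2L_K(s)[h,h]\ge e^{-2M_1}H(h,h)$.*

*Proof.* Fix a row or column, and let $E_t$ denote its softmax mean at $s^\star+t\Delta$. For $0\le t\le1$, the weights are within a factor $e^{2M_1}$ of those at $t=0$. Since a variance is a minimum of mean squares, variances are comparable with the same factor. This gives the last claim. Next,

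$$\frac d{dt}E_t\psi=\mathrm{Cov}_t(\Delta,\psi),\qquad\Big|\frac{d^2}{dt^2}E_t\psi\Big|=\big|E_t[(\Delta-E_t\Delta)^2(\psi-E_t\psi)]\big|\le2\|\psi\|_\infty\mathrm{Var}_t(\Delta).$$

Integrate the first identity with $\psi=\Delta$ to obtain (4). Taylor's formula and the second bound give (5). □

Let $\mathcal A$ consist of $s^\star/B$ and all functions $s_\Theta$ for which $\Theta$ is a rank-one sign matrix. These functions are bounded by one, and there are at most $2^{D_X+D_Y}+1$ of them.

**Lemma B.2.** *With probability at least $1-\eta$, all $h,w$ in the absolutely convex hull of $\mathcal A$ satisfy*

$$|\widehat G(h)|+|\widehat H(h,w)-H(h,w)|\le C\sqrt{\frac{D_X+D_Y+\log(1/\eta)}n},$$

*where $C$ depends only on $B$.*

*Proof.* Fix $h,w\in\mathcal A$ and replace one observed pair. The terms from its own row and column change by at most an absolute constant.

In each other row or column of its batch, one candidate changes. That candidate has softmax weight at most $e^{2B}/K$ before and after the replacement, and the relative weights of the other candidates are unchanged. The softmax law of the values $(h,w)$ thus moves by at most $e^{2B}/K$ in total variation. Means and covariances change by at most $C/K$.

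Consequently, $\widehat G(h)$ and $\widehat H(h,w)$ have bounded differences $C/n$. Averaging over partitions preserves this bound. Their expectations are $0$, because $s^\star$ minimizes $L_K$, and $H(h,w)$. McDiarmid's inequality and a union bound prove the claim on $\mathcal A$. Linearity and bilinearity extend it to the hull. □

By Grothendieck's inequality, $s_\Theta$ belongs to $2\gamma_2(\Theta)$ times this hull.

### B.2 Local minimizers are nearly stationary in every dimension

**Lemma B.3.** *For every local minimizer $\widehat s$ and every $\Theta$ with $\gamma_2(\Theta)\le1/\tau$,*

$$D\widehat L_K(\widehat s)[\widehat s-s_\Theta]\le\frac{2/\tau+2/\tau^2}{p-1}.$$

*Proof.* We use the perturbation of Mei et al. (2017). After adding two coordinates if necessary, write $\tau\Theta_{ab}=\langle F_a',G_b'\rangle$ with unit vectors in some $\mathbb R^{p'}$. Let $W$ be a $p\times p'$ standard Gaussian matrix, and set

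$$\xi_a=(I-F_aF_a^\top)WF_a',\qquad\bar\xi_b=(I-G_bG_b^\top)WG_b'.$$

Normalize $F_a+t\xi_a$ and $G_b+t\bar\xi_b$ to unit length, and let $M_{ab}(t)$ be their inner product. At $t=0$,

$$M_{ab}'=\langle\xi_a,G_b\rangle+\langle F_a,\bar\xi_b\rangle,\qquad M_{ab}''=2\langle\xi_a,\bar\xi_b\rangle-(\|\xi_a\|^2+\|\bar\xi_b\|^2)M_{ab}.$$

We have $\mathbb E\|\xi_a\|^2=\mathbb E\|\bar\xi_b\|^2=p-1$ and $\mathbb E\langle\xi_a,\bar\xi_b\rangle=\tau\Theta_{ab}(p-2+M_{ab}^2)$. Therefore

$$\mathbb E(M_{ab}')^2\le4,\qquad\mathbb EM_{ab}''=2(p-1)(\tau\Theta_{ab}-M_{ab})-2\tau\Theta_{ab}(1-M_{ab}^2).$$

By local minimality, the second derivative of the loss along each of these curves is nonnegative. It equals

$$\tau^{-1}D\widehat L_K(\widehat s)[s_{M''}]+\tau^{-2}D^2\widehat L_K(\widehat s)[s_{M'},s_{M'}].$$

The softmax weights do not depend on $W$, and $\mathbb E\,s_{M'}(x,y)^2\le4$ by Jensen's inequality. Taking expectations gives

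$$0\le2(p-1)D\widehat L_K(\widehat s)[s_\Theta-\widehat s]+4/\tau+4/\tau^2.\qquad\square$$

### B.3 Proof of Theorem 4.1

We prove (2) for every $K\ge2$, allowing the constant in the cut-norm bound to depend on $\Gamma$. Lemma A.3 then gives the theorem.

Work on the event of Lemma B.2, and let $\zeta$ be the expression in braces in (2). Put $\Delta=\widehat s-s^\star$, which lies in $B+2/\tau$ times the absolutely convex hull of $\mathcal A$.

*Step 1: the gradient is small.* Let $s^\circ=\Pi s^\star$. By (3), its coefficient matrix has $\gamma_2$ norm at most $\Lambda^2B$, and $\|s^\circ-s^\star\|_\infty\le(1+\Lambda^2)\epsilon_{\rm app}$.

Let $\psi=s_\Theta$ with $\gamma_2(\Theta)\le1/\tau-\Lambda^2B$. Lemma B.3 applies to both $s^\circ+\psi$ and $s^\circ-\psi$, and gives

$$D\widehat L_K(\widehat s)[\Delta]+|D\widehat L_K(\widehat s)[\psi]|\le C\zeta.$$

By (4) and Lemma B.2, the first term is at least $c\widehat H(\Delta,\Delta)-C\zeta$. Hence

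$$\widehat H(\Delta,\Delta)+|D\widehat L_K(\widehat s)[\psi]|\le C\zeta. \tag{6}$$

Lemmas B.2 and A.2 now give $\mathrm{Err}_Q(\widehat s)\le C\zeta$. This step does not involve $\Gamma$.

*Step 2: linearization.* Combining (5), (6) and Lemma B.2 gives $|H(\Delta,\psi)|\le C\zeta$. By homogeneity and (3),

$$|\langle\Delta,T\psi\rangle_Q|\le C\zeta\,\gamma(\psi)\qquad\text{for every }\psi\in V. \tag{7}$$

*Step 3: inversion.* Let $|u|,|v|\le1$. Put $w=u\otimes v-Q(u\otimes v)$ and $h=\Pi w$, so that $Qh=0$ and $\gamma(h)\le2\Lambda^2$. Take $\psi$ from Lemma A.5. The function $\Delta^\circ=\widehat s-s^\circ$ lies in $V$, is bounded by $2/\tau$, and differs from $\Delta$ by at most $C\epsilon_{\rm app}$. Thus

$$\begin{aligned}\langle\Delta-Q\Delta,u\otimes v\rangle_Q=\langle\Delta,w\rangle_Q&=\langle\Delta^\circ,h\rangle_Q+O(\epsilon_{\rm app})\\&=\langle\Delta^\circ,T\psi\rangle_Q+O(\epsilon_{\rm app})=\langle\Delta,T\psi\rangle_Q+O(\epsilon_{\rm app}).\end{aligned}$$

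By (7), this is at most $C\zeta$, uniformly in $u$ and $v$. □

## C Hölder smoothness and minimax rates

### C.1 Proof of Theorem 4.2

Write $\|h\|_{\alpha,Y}=\sup_x\|h(x,\cdot)\|_{C^\alpha}$.

**Lemma C.1.** *If $\alpha>d_Y/2$, then $\gamma(h)\le C\|h\|_{\alpha,Y}$ for all marginals.*

*Proof.* Normalize so that $\|h\|_{\alpha,Y}=1$. Let $h_j(x,\cdot)$ be the piecewise Taylor approximation of degree $\lceil\alpha\rceil-1$ on dyadic cubes of side $2^{-j}$, and let $h_{-1}=0$. Then $h_j\to h$ uniformly, and $|h_j-h_{j-1}|\le C2^{-j\alpha}$.

Expand this difference as $\sum_bc_b(x)\bar\phi_b(y)$ in the Bernstein features of level $j$. There are at most $C2^{jd_Y}$ coefficients. Each is bounded by $C2^{-j\alpha}$, by equivalence of norms on polynomials of fixed degree. Since $\|\bar\phi(y)\|_2\le1$,

$$\gamma(h_j-h_{j-1})\le C2^{-j(\alpha-d_Y/2)}.$$

Summing over $j$ proves the claim. □

*Proof of Theorem 4.2.* The features are nonnegative and sum to one, and their span is closed under multiplication by cube indicators. If $\alpha\le1$, they are one-hot and $\Lambda=1$.

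If $\alpha>1$, the Gram matrix on each cube of $\mathcal X$ has fixed size and eigenvalues between $cq^{-d_X}$ and $Cq^{-d_X}$. The dual basis functions are therefore bounded by $Cq^{d_X}$ and supported on a cube of mass at most $Cq^{-d_X}$. The same holds on $\mathcal Y$, so $\Lambda\le C$ uniformly in $q$.

In case (b), Lemma A.3 bounds $\Gamma$. In case (a), assume by symmetry that $\alpha>d_Y/2$. Lemma C.1 gives Assumption 3.2 with $B=CM$.

To bound $\Gamma$ in this case, divide the denominators defining $k$ and $\bar k$ by $K$. As functions of $y$, they become averages of functions with bounded $C^\alpha$ norm, and they are at least $e^{-M}$. Hölder bounds are preserved by products, by averages, and by reciprocals of functions bounded away from zero. Hence $k(\cdot,\cdot,y')$, $\bar k(\cdot,\cdot,x')$, $A$ and $1/A$ have bounded $\|\cdot\|_{\alpha,Y}$ norm, uniformly in $K$. Lemma C.1 gives $\Gamma\le C$.

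In both cases, Appendix B.3 yields (2) whenever $\tau<1/(\Lambda^2B)$. Take $\ell=\lceil\alpha\rceil$. Taylor approximation and $\omega\le Cq^{-\min\{\alpha,1\}}$ give $\epsilon_{\rm app}\le Cq^{-\alpha}$. Also, $D_X+D_Y\le Cq^d$. Substituting the choices of $q$ and $p$ completes the proof. □

### C.2 Proof of Theorem 5.2

*Step 1: a family of laws.* Choose one modality, and call its dimension $d'$. Put $q=\lceil32n^{1/(2\alpha+d')}\rceil$ and $N_0=q^{d'}$. Let $\psi$ be a nonzero smooth function of mean zero, bounded by one and compactly supported in the open unit cube. Let $\psi_1,\dots,\psi_{N_0}$ be its rescaled copies, of the same height, on the cubes of side $1/q$.

On the other modality, fix a nonzero smooth function $v$ of mean zero with $|v|\le1$. For $\sigma\in\{\pm1\}^{N_0}$, set

$$u_\sigma=\epsilon q^{-\alpha}\sum_j\sigma_j\psi_j,\qquad r_\sigma=1+u_\sigma\otimes v.$$

The law $P_\sigma$ with density $r_\sigma$ has uniform marginals. We have $\|u_\sigma\otimes v\|_{C^\alpha}\le C\epsilon$ and $\gamma(u_\sigma\otimes v)\le\epsilon$. Both norms are submultiplicative up to a constant. The power series for the logarithm therefore shows that $P_\sigma\in\mathcal P$ for a sufficiently small fixed $\epsilon$.

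*Step 2: testing.* The Varshamov–Gilbert bound provides a set $\Sigma$ of at least $2^{N_0/8}$ sign vectors at pairwise Hamming distance at least $N_0/8$. Moreover,

$$D_{\rm KL}(P_\sigma^{\otimes n}\|Q^{\otimes n})\le n\epsilon^2q^{-2\alpha}\le\epsilon^2N_0.$$

For small $\epsilon$, Fano's inequality shows that every estimator of a uniformly chosen $\sigma\in\Sigma$ errs with probability at least $1/2$ (see Tsybakov, 2009, Chapter 2).

*Step 3: separation.* The excess risk of a binary classifier is the integral of $|2\mathbb P(\mathsf C=1\mid X=x)-1|$ over the set where it differs from the Bayes rule. Fix distinct $\sigma,\sigma'\in\Sigma$.

If the chosen modality is $\mathcal X$, use the fixed task $t_1=(1+v)/2$. Then $2\mathbb P(\mathsf C=1\mid X=x)-1=u_\sigma(x)\|v\|_2^2$. This takes opposite values under $\sigma$ and $\sigma'$ on at least one eighth of the cubes. The two excess risks of any classifier thus sum to at least $cq^{-\alpha}$.

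If the chosen modality is $\mathcal Y$, use $t_1=(1+w)/2$ with $w=\frac12\sum_j(\sigma_j-\sigma_j')\psi_j$. Now $2\mathbb P(\mathsf C=1\mid X=x)-1=v(x)\int u_\sigma w$, and

$$\int u_\sigma w=-\int u_{\sigma'}w\ge\epsilon q^{-\alpha}\|\psi\|_2^2/8.$$

Again the two excess risks sum to at least $cq^{-\alpha}$.

In either case, a family of classifiers can have worst-task excess risk below $cq^{-\alpha}/2$ for at most one element of $\Sigma$. Step 2 gives an expected risk of at least $cq^{-\alpha}/4$ for some $\sigma$. Choosing the modality of larger dimension proves the first assertion.

Choosing $\mathcal X$ proves the second. The task is then fixed, and its labels are generated from $Y$ by a known kernel, so they carry no further information about $\sigma$. □

## D Zero-shot classification and the batch-size threshold

### D.1 Proof of Proposition 5.1

For bounded $h$ and $w:\mathcal Y\to\mathbb R^m$, let $e(x)=\int h(x,y)w(y)P_Y(dy)$. Apply Lemma A.1(iii) to the multiplier $\langle e(x)/\|e(x)\|_2,w(y)\rangle$, interpreted as zero where $e(x)=0$. This gives

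$$\mathbb E\|e(X)\|_2\le2\|h\|_\square\operatorname*{ess\,sup}_y\|w(y)\|_2. \tag{8}$$

Both prediction rules are unchanged when a constant is added to $s$. We may therefore shift $s$ so that $Q\Delta=0$, in which case $\gamma(\Delta)\le2(B+1/\tau)$.

(a) We have $e^s-r^\star=\Delta\int_0^1e^{s^\star+\lambda\Delta}d\lambda$, and the integral has bounded factorization norm. Hence $\|e^s-r^\star\|_\square\le C\,\mathrm{Cut}(s)$.

Apply (8) with $h=e^s-r^\star$ and $w=t$. This gives $\mathbb E\|e(X)\|_1\le C\sqrt m\,\mathrm{Cut}(s)$. The vector $\mathrm{pr}(x;s)$ is the normalization of the nonnegative vector $\mathbb P(\mathsf C=\cdot\mid X=x)+e(x)$. Normalizing moves it by at most $\|e(x)\|_1$, which proves (a).

(b) Take $h=\Delta$ and $w_c=d\nu_c/dP_Y$, so that $e(x)=z(x;s)-z(x;s^\star)$. The derivative of softmax in direction $e$ has $\ell_1$ norm equal to the mean absolute deviation of $e$ under the softmax weights. This is at most $\|e\|_\infty\le\|e\|_2$. Integrate along the segment and apply (8). □

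### D.2 Proof of Theorem 5.3(a)

Let $r_s(x,y)=e^{s(x,y)}/\int e^{s(x,y')}P_Y(dy')$. Both $r_s$ and $r^\star$ integrate to one in $y$. Writing a binary task as $t_1=(1+v)/2$ with $|v|\le1$, we obtain

$$\mathrm{ZS}(s)=\|r_s-r^\star\|_\square. \tag{9}$$

Take uniform marginals on $2p+2$ points and $s^\star(x,y)=\frac B2\mathbf 1\{x=y\}-c_1$. The normalizing constant $c_1$ lies in $[0,B/2]$, so $\gamma(s^\star)\le B$.

Each of $s-s^\star-\mathrm{const}$ and $\Delta'=\log r_s-s^\star$ is a matrix of rank at most $p+1$ minus $\frac B2I$. By the Eckart–Young theorem, each has squared $L^2(Q)$ norm at least $B^2/(16(p+1))$. This proves the bound on $\mathrm{Err}_Q$.

Finally, $\gamma(\Delta')\le B+2/\tau$. Lemma A.1 and (9) give

$$c\,Q(\Delta'^2)\le Q\{\Delta'(r_s-r^\star)\}\le2\gamma(\Delta')\,\mathrm{ZS}(s).\qquad\square$$

### D.3 Proof of Theorem 5.3(b)

We construct a score of rank $p$ and then add a new attribute to the data distribution. The attribute has a large effect on one task but a very small effect on the operator norm of the gradient.

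Choose a power of two $R$ with $R^{2\theta-1}>3600$, and put $c_\theta=e^{-2(R+11)}$. Set $\beta=\frac12\log(K-1)$, so that $0\le\beta\le B-R-11$. The construction depends on an integer $j\to\infty$. Constants may depend on $K,B,\tau,R$, but not on $j$.

We need two classical facts. For a continuous function $F$ on $[1,3]$, let $E_j(F)$ be the error of best uniform approximation by polynomials of degree at most $j$.

- *Bernstein's theorem* (DeVore & Lorentz, 1993, Chapter 7). If $\limsup_jE_j(F)^{1/j}\le1/\varrho$ with $\varrho>1$, then $F$ extends holomorphically to the interior of the ellipse with foci $1,3$ whose semi-axes sum to $\varrho$.
- *Whitney's inequality* (Sendov, 1987). $E_{j-1}(F)$ is at most six times the largest absolute value of a $j$th finite difference of $F$ at equally spaced points of $[1,3]$.

Both spaces will be a cube $\{\pm1\}^I$ with uniform marginals. A function $h$ on the cube defines the kernel $h(xy)$, where multiplication is coordinatewise. Its Fourier expansion is

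$$h(xy)=\sum_S\widehat h(S)\chi_S(x)\chi_S(y).$$

The singular values of this kernel are the numbers $|\widehat h(S)|$, and $\gamma(h)\le\|\widehat h\|_1$. The norm $\|\widehat h\|_1$ is submultiplicative and equals one for the indicator of a subcube. Expectations of functions on the cube refer to the uniform law.

*Step 1: a function with large finite differences.* Take a block of coordinates $u=(u_1,u_2,\dots)$ long enough that the subcube $H_0=\{u_3=u_4=\dots=1\}$ has measure at most $e^{-\beta}$. Put

$$\sigma_0=\beta u_1\mathbf 1_{H_0}+u_2.$$

Let $S_0$ be a sum of $K-1$ independent copies of $e^{\sigma_0}$, and define

$$F_0(t)=\Big(\mathbb E\frac{S_0}{e^{\beta+1+t}+S_0}\Big)^{-1}.$$

The two smallest values of $S_0$ satisfy $e^{\beta-1}=s_1<s_2\le e^{\beta+1}$. The rational function $w\mapsto\mathbb E[S_0/(w+S_0)]$ tends to opposite infinities at the two ends of $(-s_2,-s_1)$, so it has a zero there. Thus the meromorphic function $F_0$ has a pole with real part in $(-2,0)$ and imaginary part $\pi$.

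This pole is within distance $6$ of the point $2$, and hence inside the ellipse with $\varrho=13$. Bernstein's theorem gives $E_{j-1}(F_0)\ge13^{-j}$ for infinitely many $j$. We restrict attention to large such $j$.

Let $b_1,\dots,b_j$ be independent uniform signs, and put $b=\prod_ib_i$ and $\bar b=j^{-1}\sum_ib_i$. The quantity $\mathbb E[b\,F_0(t+\rho\bar b)]$ is $2^{-j}$ times the $j$th finite difference of $F_0$ starting at $t-\rho$ with step $2\rho/j$. By Whitney's inequality, we can choose $[t-\rho,t+\rho]\subset[1,3]$ so that

$$|\mathbb E[b\,F_0(t+\rho\bar b)]|\ge26^{-j}/6\ge30^{-j}. \tag{10}$$

Since $\mathbb Eb=0$ and $F_0$ is Lipschitz on $[1,3]$, this also gives $\rho\ge c\,30^{-j}$.

*Step 2: the reference score.* Realize each $b_i$ on its own block of $1+2\log_2R$ coordinates. Specifically, multiply the first coordinate by the sign of the inner product modulo two of the two remaining halves, read as bit strings. Then $b_i$ is a uniform sign and has $R^2$ nonzero Fourier coefficients, each of modulus $1/R$.

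Add a block $v$ such that the subcube $\mathcal E=\{u=\mathbf1,v=\mathbf1\}$ has measure $\kappa\in[60^{-j}/2,60^{-j}]$. Add $p_0=R^{2j}$ further coordinates $z_1,\dots,z_{p_0}$, and one final coordinate $\xi$. Define

$$\sigma=\sigma_0+\mathbf 1_{\mathcal E}(t+\rho\bar b)+\frac{1-u_2}{2p_0}\sum_{i=1}^{p_0}z_i,\qquad r_0=\frac{e^\sigma}{\mathbb Ee^\sigma}.$$

The last term of $\sigma$ vanishes on $\mathcal E$, and $\sigma$ does not depend on $\xi$. We have $\|\widehat\sigma\|_1\le\beta+R+5$. Since $1\le\mathbb Ee^{\sigma_0}\le2\cosh1$ and $-1\le\sigma-\sigma_0\le3$, we also have $|\log\mathbb Ee^\sigma|\le5$.

Let $\bar\sigma=\sigma-\mathbb E\sigma$, and let $p\ge2p_0$ be the number of its nonzero Fourier coefficients. The coefficients of $\sigma_0$ and $t\mathbf 1_{\mathcal E}$ are nonnegative. The other terms involve characters distinct from these and from each other. Hence the smallest nonzero singular value $\mu$ of $\bar\sigma$ satisfies

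$$\mu\ge\min\Big\{\kappa,\ \frac{\kappa\rho}{jR},\ \frac1{2p_0}\Big\}. \tag{11}$$

*Step 3: the data distribution.* Construct $A_0,J_0,T_0$ from $r_0$ as in Appendix A.2. Define $F$ in the same way as $F_0$, using copies of $e^\sigma$ in place of $e^{\sigma_0}$. By translation invariance and symmetry among the negatives,

$$r_0/A_0=F(t+\rho\bar b)\quad\text{on }\mathcal E.$$

Coupling the copies of $\sigma$ and $\sigma_0$ gives

$$\sup_{[1,3]}|F-F_0|\le C\,\mathbb E|\sigma-\sigma_0|\le C(\kappa+p_0^{-1/2})\le C\,60^{-j}. \tag{12}$$

Put $\lambda=(2R)^{-j}$ and define

$$\delta=\lambda\,\mathbf 1_{\mathcal E}\,\xi\,b/A_0,\qquad r^\star=r_0(1+\delta).$$

On $\mathcal E$, the function $b/A_0$ depends only on $b_1,\dots,b_j$ and is bounded by $C$. Its multilinear expansion in these signs has coefficients bounded by $C$. Since $\|\widehat b_i\|_1=R$,

$$\|\widehat\delta\|_1\le C\lambda(1+R)^j\longrightarrow0.$$

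Thus $r^\star>0$ for large $j$. Also, $\mathbb Er^\star=1$, because $\delta$ is odd in $\xi$. The density $r^\star(xy)$ therefore defines a law $P$ with uniform marginals. Its PMI is $\sigma-\log\mathbb Ee^\sigma+\log(1+\delta)$, so for large $j$,

$$\gamma(s^\star)\le(\beta+R+5)+5+1\le B.$$

*Step 4: the gradient at the reference score.* Write $r_l=r_0(xy_l)$ and $S=\sum_{l=1}^Kr_l$. The derivative at $\bar\sigma$ of the expected row loss under $P$, in direction $\psi$, is

$$\mathbb E\Big[r_1(1+\delta_1)\sum_{l\ge2}\frac{r_l(\psi_l-\psi_1)}S\Big]=-(K-1)\,\mathbb E\Big[(1+\delta_1)\frac{r_1r_2}S(\psi_1-\psi_2)\Big],$$

where the expectations are under the product law. Averaging with the columns gives

$$DL_K(\bar\sigma)[\psi]=-\langle1+\delta,T_0\psi\rangle_Q=-\langle T_0\delta,\psi\rangle_Q .$$

The kernels of $J_0$ do not depend on the $\xi$ coordinates, so $J_0\delta=0$. Consequently,

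$$DL_K(\bar\sigma)[\psi]=-\langle G,\psi\rangle_Q,\qquad G=\lambda\mathbf 1_{\mathcal E}\,\xi b,\qquad\|G\|_{\rm op}=\lambda\kappa R^{-j}.$$

By (11) and $\rho\ge c\,30^{-j}$,

$$\frac{\|G\|_{\rm op}}\mu\le(2R^2)^{-j}\max\Big\{1,\frac{jR}\rho,2\kappa R^{2j}\Big\}\longrightarrow0. \tag{13}$$

*Step 5: identification of the minimizers.* Let $s$ be any score (1). Subtract its row and column means and add back its overall mean, and call the result $\bar s$. Then $\bar s$ has rank at most $p$. Since $G$ and $\bar\sigma$ have zero row and column means,

$$\langle G,s-\bar\sigma\rangle_Q=\langle G,\bar s-\bar\sigma\rangle_Q,\qquad\|\bar s-\bar\sigma\|_{L^2(Q)}^2\le\mathrm{Var}_Q(s-\bar\sigma).$$

Put $Z=\mu G/\|G\|_{\rm op}$. Every character of $G$ involves $\xi$, and no character of $\bar\sigma$ does. By Eckart–Young, $\bar\sigma$ is therefore a best rank-$p$ approximation to $\bar\sigma+Z$. Expanding $\|\bar\sigma+Z-\bar s\|^2_{L^2(Q)}\ge\|Z\|^2_{L^2(Q)}$ gives

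$$\langle G,s-\bar\sigma\rangle_Q\le\frac{\|G\|_{\rm op}}{2\mu}\mathrm{Var}_Q(s-\bar\sigma).$$

Lemmas A.2 and B.1 give strong convexity along the segment from $\bar\sigma$ to $s$, with a constant independent of $j$. Together with (13), this yields, for large $j$,

$$L_K(s)-L_K(\bar\sigma)\ge c\,\mathrm{Var}_Q(s-\bar\sigma)-\langle G,s-\bar\sigma\rangle_Q\ge\frac c2\mathrm{Var}_Q(s-\bar\sigma). \tag{14}$$

It remains to check that $\bar\sigma$ belongs to the model. Write $\bar\sigma=\sum_{i\le p}c_i\chi_i$, where $\tau\sum_i|c_i|\le\tau B<1$. For weights $w_i>0$, take

$$f_i=\sqrt{\tau|c_i|w_i}\,\chi_i,\qquad g_i=\operatorname{sign}(c_i)\sqrt{\tau|c_i|/w_i}\,\chi_i.$$

These encoders represent $\bar\sigma$ and have constant norms. The product $\|f\|\|g\|$ is below one for equal weights and tends to infinity as $w_1\to\infty$. It therefore equals one for some weights, and a common rescaling of the weights makes both norms one.

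By (14), every global population minimizer equals $\bar\sigma$ up to a constant.

*Step 6: the missed task.* Let the label be the $\xi$ coordinate of $Y$. For a minimizer $s$, we have $r_s=r_0$, which ignores $\xi$. By (9), (10) and (12),

$$\mathrm{ZS}(s)\ge|\mathbb E[(r^\star-r_0)\xi]|=\lambda\kappa\,|\mathbb E[b\,F(t+\rho\bar b)]|\ge\tfrac14(3600R)^{-j}.$$

Since $p\ge R^{2j}$ and $R^{2\theta}>3600R$, the right side is at least $2p^{-\theta}$ for large $j$. This proves the population statement for infinitely many $p$.

Finally, fix such a $j$ and let $n\to\infty$. The parameter set is compact, and the batch losses are uniformly bounded and Lipschitz on it. For each fixed score, $\widehat L_K$ has mean $L_K$ and variance $O(1/N)$, also after averaging over partitions. Hence $\widehat L_K\to L_K$ uniformly in probability. By (14), all empirical global minimizers converge in probability to $\bar\sigma$ modulo constants. Continuity of $\mathrm{ZS}$ completes the proof. □
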